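\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\vz}{\bs{z}}
\newcommand{\vy}{\bs{y}}
\newcommand{\vc}{\bs{c}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vh}{\bs{h}}
\newcommand{\vo}{\bs{\omega}}
\newcommand{\vp}{\bs{\varphi}}
\newcommand{\vPhi}{\bs{\Phi}}
\newcommand{\vPsi}{\bs{\Psi}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}

\title{\LARGE\bf A Short Proof of In-Context Generalization for
Transformer-Based Neural Quantum States}
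\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can predict the amplitudes of an unfamiliar quantum state from examples supplied at inference time. Qin, Qu and Hero recently stated a guarantee for this task: with $N$ examples and sufficient depth, the mean squared error (MSE) is $O(\sqrt{\log N/N})$ on both continuous and discrete configuration spaces. Their argument passes through a cover of the function class, the Lasso, and an inexact proximal gradient method. In this paper, we prove their theorem with one linear recursion. Expanding a square controls both the fit of the recursion and the size of its coefficients, and one layer with two attention heads performs one step. At depth $L$ we obtain the bound $O(\sqrt{\log N/N}+1/L)$, with the same weights for all targets in the class and all sampling distributions. With randomly drawn weights, the recursion attains this rate using an embedding only seven coordinates larger than the configuration itself.
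\end{abstract}

\section{Introduction}

The state of a quantum many-body system has far too many amplitudes to be listed, so classical simulation depends on compact representations. Neural quantum states (NQS) use a neural network for this purpose \cite{carleo}. Transformers \cite{vaswani} are a natural choice of network, and experiments show that one Transformer can serve a whole family of quantum systems \cite{zhang}.

One way to reuse a model across a family is in-context learning (ICL), in which the weights stay fixed and the task is specified by labeled examples in the input \cite{garg}. Much of the theory of ICL constructs Transformers that run a learning algorithm, such as gradient descent \cite{oswald}, a kernel method \cite{cheng,sun,yan}, or the Lasso \cite{li,signature}. Following the Lasso construction of Li et al.\ \cite{li}, Qin, Qu and Hero \cite[Theorem 1]{qin} formulated a generalization theorem for Transformer-based NQS. That route requires a covering argument for the targets, a risk bound for approximate Lasso solutions, a convergence theorem for inexact proximal steps, and a joint induction on the iterates and their emulation errors. Since the labels in this problem are noiseless, one may ask how much of this is needed.

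\medskip
\begin{mdframed}[linewidth=0.3pt]
\centering{\bf Question}: Does the generalization theorem for Transformer-based neural quantum states have a direct and elementary proof?
\end{mdframed}
\medskip

In this paper, we give such a proof. Theorem~\ref{thm:main} contains the theorem of \cite{qin} on both domains. It uses two attention heads in place of eight and holds under a weaker depth condition. Theorem~\ref{thm:narrow} shows that randomizing the same construction makes its width independent of the context size. We also derive the corresponding bounds for normalized states and density operators under uniform sampling.

The proof rests on one observation. The hypothesis of \cite{qin} places all Fourier transforms in the class under a common envelope. Every target is therefore an average of the same random feature with a \emph{bounded} coefficient. There is no sparse set of features to search for, and a linear rule without a penalty suffices. The origins of the ingredients are discussed at the end of Section~\ref{sec:physical}. The only results used without proof are the textbook facts in Appendix~\ref{app:aux}.

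{\bf Notation}: Vectors and matrices are set in bold, with Euclidean norm $\|\cdot\|_2$ and Frobenius norm $\|\cdot\|_F$. We write $[T]=\{1,\dots,T\}$, $(x)_+=\max\{x,0\}$ (entrywise for vectors), and $\ii=\sqrt{-1}$. Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{Basic Concepts}

\subsection{Neural Quantum States}

A wavefunction is a map $\psi=g_1+\ii g_2$ on a configuration space $\calZ\subset\R^p$, with $g_1,g_2$ real. We treat $n$ particles in $\R^D$ and $n$ qudits of dimension $d\ge2$ together:
\[
\begin{array}{l|cccc}
 & \calZ & p & R & \kappa\\ \hline
\text{continuous} & \{\vz:\|\vz\|_2^2\le B\} & nD & \sqrt B & nDB\\
\text{discrete} & \{0,\dots,d-1\}^n & n & (d-1)\sqrt n & nd
\end{array}
\]
In both cases $\|\vz\|_2\le R$ on $\calZ$, and this is the only property of $\calZ$ that the proof uses. The parameter $\kappa$ appears in the depth condition.

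The components $g_1,g_2$ belong to a class $\calG$ with bounded first absolute moment, in the sense defined in \cite[Appendix A.1]{qin}. That is, every $g\in\calG$ has a Fourier representation
\begin{equation}\label{eq:fourier}
g(\vz)=g(\bs0)+\int(e^{\ii\vo^\top\vz}-1)F_g(\vo)\dd\vo,\qquad \vz\in\calZ,
\end{equation}
and, with $F^\star(\vo)=\sup_{g\in\calG}|F_g(\vo)|$, the quantities
\[
C_0=\sup_{g\in\calG}|g(\bs0)|,\qquad C_1=\int\|\vo\|_2F^\star(\vo)\dd\vo
\]
are finite. We measure the class by $A=C_0+2RC_1$, which does not depend on the unit of length.

\subsection{Transformer}

We use the architecture of \cite{qin}. Its state consists of $N+1$ columns $\vh_1,\dots,\vh_{N+1}\in\R^E$. Each of its $L$ layers applies the following two maps in order, with its own $E\times E$ weight matrices.
\begin{itemize}
\item\textbf{Attention layer.} With $M$ heads and the sigmoid $\sigma(x)=e^x/(1+e^x)$, all columns are updated simultaneously by
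\[
\vh_j\leftarrow\vh_j+\frac1N\sum_{q=1}^M\sum_{i=1}^{N+1}
\sigma\big((\bs Q_q\vh_i)^\top\bs K_q\vh_j\big)\,\bs V_q\vh_i .
\]
\item\textbf{Feed-forward layer.} Each column is updated by $\vh_j\leftarrow\vh_j+\bs U(\bs W\vh_j)_+$.
\end{itemize}
The prediction $\wh\vy_{N+1}\in\R^2$ consists of the last two coordinates of the final $\vh_{N+1}$. Heads and layers with zero weights have no effect, so they can be added freely.

\section{Generalization of Transformer-Based Neural Quantum States}

\subsection{In-context Learning}

Let $\vz_1,\dots,\vz_{N+1}$ be i.i.d.\ with law $\mu$ on $\calZ$. The first $N$ points form the context and the last is the query. The input is the augmented embedding used in the analysis of \cite{qin}:
\begin{equation}\label{eq:embedding}
\vh_i=(\vz_i,\,1,\,\vy_i,\,w_i,\,\bs0),\qquad
w_i=\mathbf 1\{i\le N\},\qquad
\vy_i=w_i\big(g_1(\vz_i),g_2(\vz_i)\big).
\end{equation}
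In particular, the query label is hidden. For a given context, the generalization error is
\[
\MSE=\E_{\vz_{N+1}}\big\|\wh\vy_{N+1}-\big(g_1(\vz_{N+1}),g_2(\vz_{N+1})\big)\big\|_2^2 .
\]

\subsection{Generalization Analysis}

The main theorem of \cite{qin} asserts the existence of a Transformer with $M\ge8$ heads for which $\MSE=O(\sqrt{\log N/N})$ with high probability, with a constant depending on the class. It assumes $L\ge B$ (respectively $L\ge d$) and
\begin{equation}\label{eq:depth}
\frac{L}{\log L}\ge2\kappa\sqrt{\frac{N}{\log N}} .
\end{equation}
We prove it in the following form.

\begin{theorem}\label{thm:main}
Let $N,L,M\ge2$, let $T=\min\{L-1,\lceil\sqrt{N/\log N}\,\rceil\}$, and let $E\ge100\,pT\log(24T)$. There is a Transformer with $L$ layers, $M$ heads and embedding dimension $E$ with the following property. For every distribution $\mu$ on $\calZ$ and all $g_1,g_2\in\calG$, with probability at least $1-2N^{-10}$ over the context,
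\begin{equation}\label{eq:main}
\MSE\lesssim A^2\bigg(\sqrt{\frac{\log N}{N}}+\frac1L\bigg).
\end{equation}
In particular, under \eqref{eq:depth}, $\MSE\lesssim A^2(1+\kappa^{-1})\sqrt{\log N/N}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The final constant is determined by the class and its domain, and $1+\kappa^{-1}\le2$ unless $nDB<1$. By \eqref{eq:main}, depth of order $\sqrt{N/\log N}$ is enough for every system size, although $A$ may grow with the system. The required width is $O(p\sqrt{N\log N})$.

Theorem 1 of \cite{qin} does not restrict the width. Its restatement \cite[Theorem 3]{qin} takes $E=nD+2P_1+2P_2+12$, where the feature counts $P_k$ are subject only to a lower bound that is logarithmic in $N$ and $L$. The features there are drawn at random. If we also draw ours at random, our construction fits into every such width.

\begin{theorem}\label{thm:narrow}
Let $N,L,M\ge2$ and $E\ge p+7$. There is a random Transformer of these dimensions with the following property. For every $\mu$ and all $g_1,g_2\in\calG$, the bound \eqref{eq:main} holds with probability at least $1-2N^{-10}-2e^{-\sqrt{L-1}}$ over the independent draws of the weights and the context.
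\end{theorem}

The proof is in Appendix~\ref{app:narrow}. Under \eqref{eq:depth} the failure probability is $O(N^{-10})$ for a fixed domain. Neither construction uses attention in the first layer, so both also fit the layer-wise head counts $1,8,4,8,4,\dots$ of \cite[Theorem 3]{qin}.

\paragraph{Proof Sketch}
Fix a component $g$ and keep a running residual $r$ on the context. At each step, add one copy of $g$ to $r$ and subtract $\vc^\top\vPhi$, where $\vPhi$ is a feature vector and $\vc$ is its empirical correlation with $r$. The subtraction lowers $\|r\|^2$ by about $\|\vc\|_2^2$. Because $g$ is a bounded average of features, the addition raises $\|r\|^2$ by only $O(1+\|\vc\|_2)$. After $T$ steps, both $\|r\|^2$ and $\sum\|\vc\|_2^2$ are thus $O(T)$. The first bound says that the average of the subtracted functions fits $g$ with squared error $O(1/T)$. The second says that this average has bounded coefficients, so the fit carries over to a new query.

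\subsection{Physical Representation}\label{sec:physical}

Fix the context, and let $\wh\psi(\vz)\in\mathbb C$ be the prediction at the query $\vz$. Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue or counting measure on $\calZ$. Put $\ol\psi=\wh\psi/\|\wh\psi\|$, choosing any unit vector if $\wh\psi=0$. As in \cite[Theorem 2]{qin}, let $\alpha=(2\pi eB/p)^{p/2}$ in the continuous case and $\alpha=d^n$ in the discrete case.

\begin{corollary}\label{cor:physical}
If $\|\psi\|=1$ and $\mu$ is uniform on $\calZ$, then
\[
\|\ol\psi\,\ol\psi^\dagger-\psi\psi^\dagger\|_F^2\le4\|\ol\psi-\psi\|^2\le16\,\alpha\,\MSE .
\]
\end{corollary}

The proof is in Appendix~\ref{app:physical}. Uniform sampling is what identifies the MSE with an average over the whole configuration space. We now describe the relation to earlier work.

\begin{itemize}
\item\textbf{Comparison with the Lasso approach.}
With $P$ features and a cover $\mathcal N$ of targets and inputs, the estimate reached in \cite[Appendix A.5]{qin} has order
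\[
\sqrt{\frac{\log N}{N}}+\frac PL+\Big(\frac{B\log|\mathcal N|}{P}\Big)^{2/3}.
\]
For logarithmic $P$, the last term is shown there only to be bounded. Bringing it down to the stated rate takes $P\gtrsim B(N/\log N)^{3/4}\log|\mathcal N|$, and then \eqref{eq:depth} does not control $P/L$. The revised bound of \cite[Theorem 1]{li}, which also allows noisy labels, has last term $\log|\mathcal N|/P$ and retains $P/L$. Our proof uses neither estimate. Its depth term is free of the number of features, and its width grows no faster in $N$ than either estimate requires.

\item\textbf{Origins of the ingredients.}
The representation by threshold functions is Barron's \cite{barron}. Sampling features from the envelope of the class, and linearizing sigmoid attention near zero, come from \cite{li}. Averages with bounded coefficients are the setting of Rahimi and Recht \cite{rahimi}. Our selection of common features follows the symmetrization method of Talagrand \cite{talagrand}; see \cite{duality} for uniform random feature approximation by duality. The running residual is borrowed from herding \cite{welling}, and its analysis is in the style of Blackwell \cite{blackwell}. With a fixed feature map, the recursion is an averaged form of early-stopped kernel gradient descent \cite{yao}. Gradient steps are implemented by attention in \cite{oswald,cheng}. Fresh random features at each step appear in \cite{dai}, and features that change between layers to save width appear in \cite{sun}. Our contribution is the combination of these ideas, through Lemma~\ref{lem:energy}, into a short proof at the depth \eqref{eq:depth}.
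\end{itemize}

\section{Conclusion}

The generalization theorem for Transformer-based NQS follows from a linear recursion, one energy inequality, and the concentration of one second-moment matrix. As in \cite{qin}, the result concerns the existence of weights. It does not bound their size or show that training finds them. We have obtained fixed weights for the whole class at width $O(p\sqrt{N\log N})$, and random weights at width $p+7$. Whether fixed weights suffice at the smaller width is a further question that we do not settle.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has four steps: we choose features, fit the context, pass to the query, and build the Transformer.

We first normalize so that $R=A=1$. Replacing $\vz$ by $\vz/R$ replaces $C_1$ by $RC_1$, and the factor $1/R$ can be absorbed into the feed-forward weights that read $\vz$. The Transformer below is linear in the labels, so we may also divide the class by $A$ (the case $A=0$ is trivial). Thus $\calZ$ lies in the unit ball and $C_0+2C_1=1$.

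In the lemmas, $T$ is any positive integer. For a context $\vz_1,\dots,\vz_N$, write
\[
\ip{r}{f}=\frac1N\sum_{i=1}^Nr(\vz_i)f(\vz_i),\qquad\|r\|_N^2=\ip rr ,
\]
where $r$ is real-valued and $f$ may be vector-valued.

\subsection{Common Features for the Function Class}

A \emph{ramp} is a function of the form
\begin{equation}\label{eq:ramp}
\phi(\vz)=\big(\sqrt T(\vu^\top\vz-b)\big)_+-\big(\sqrt T(\vu^\top\vz-b)-1\big)_+,
\qquad\|\vu\|_2\le1,\ b\in\R .
\end{equation}
It takes values in $[0,1]$ and is $\sqrt T$-Lipschitz. A \emph{feature map of size $m$} is a vector $\vPhi=m^{-1/2}(\phi_1,\dots,\phi_m)$ formed from $m$ ramps, so that $\|\vPhi(\vz)\|_2\le1$. The first lemma says that a function correlated with a target must be correlated with the features.

\begin{lemma}\label{lem:features}
Every $g\in\calG$ satisfies $|g|\le1$ on $\calZ$. There are a distribution $\Lambda$ on ramps and a fixed feature map $\vPhi$ of size $m=\lceil32\,pT\log(24T)\rceil$ such that, for every $g\in\calG$, every context and every $r:\calZ\to\R$,
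\begin{align}
\ip rg&\le\E_{\phi\sim\Lambda}|\ip r\phi|+\|r\|_N/\sqrt T,\label{eq:random}\\
\ip rg&\le\|\ip r\vPhi\|_2+2\|r\|_N/\sqrt T.\label{eq:fixed}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:features}.

\subsection{Fitting the Context via a Linear Recursion}

Fix $g\in\calG$ and feature maps $\vPhi_1,\dots,\vPhi_T$ of a common size. Starting from $f_0=r_0=0$, define for $t\in[T]$
\begin{equation}\label{eq:recursion}
\vc_t=\ip{r_{t-1}}{\vPhi_t},\qquad f_t=f_{t-1}+\vc_t^\top\vPhi_t,\qquad r_t=tg-f_t .
\end{equation}
The predictor is $\wh g=f_T/T$. It depends on $g$ only through the context labels.

\begin{lemma}\label{lem:energy}
Suppose that, for every $s\in[T]$ with $\max_{t<s}\|r_t\|_N\le9\sqrt T$,
\begin{equation}\label{eq:condition}
\sum_{t=1}^s\ip{r_{t-1}}{g}\le2\sum_{t=1}^s\|\vc_t\|_2+27T .
\end{equation}
Then $\|g-\wh g\|_N^2\le73/T$ and $\frac1T\sum_{t=1}^T\|\vc_t\|_2^2\le146$.
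\end{lemma}

\begin{proof}
We have $r_t=r_{t-1}+(g-\vc_t^\top\vPhi_t)$. The increment has absolute value at most $1+\|\vc_t\|_2$, and $\ip{r_{t-1}}{\vc_t^\top\vPhi_t}=\|\vc_t\|_2^2$. Expanding the square gives
\[
\|r_t\|_N^2\le\|r_{t-1}\|_N^2+2\ip{r_{t-1}}{g}-2\|\vc_t\|_2^2+(1+\|\vc_t\|_2)^2 .
\]
Assume $\max_{t<s}\|r_t\|_N\le9\sqrt T$, which is true for $s=1$. Sum over $t\le s$, then use \eqref{eq:condition} and $6x\le18+x^2/2$:
\[
\|r_s\|_N^2\le54T+\sum_{t=1}^s\big(1+6\|\vc_t\|_2-\|\vc_t\|_2^2\big)
\le73T-\frac12\sum_{t=1}^s\|\vc_t\|_2^2 .
\]
Hence $\|r_s\|_N\le9\sqrt T$, and by induction the last display holds for $s=T$. Both claims follow, since $g-\wh g=r_T/T$.
\end{proof}

\subsection{From the Context to the Query}

\begin{lemma}\label{lem:query}
Fix $g\in\calG$, the feature maps and $\mu$. With probability at least $1-N^{-10}$ over the context,
\[
\E_{\vz\sim\mu}\big(g(\vz)-\wh g(\vz)\big)^2\le\|g-\wh g\|_N^2
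+12\bigg(1+\frac1T\sum_{t=1}^T\|\vc_t\|_2^2\bigg)\sqrt{\frac{\log N}{N}} .
\]
\end{lemma}

\begin{proof}
Write $g-\wh g=\bs a^\top\vPsi$, where
\[
\bs a=\big(1,-\vc_1/\sqrt T,\dots,-\vc_T/\sqrt T\big),\qquad
\vPsi=\big(g,\vPhi_1/\sqrt T,\dots,\vPhi_T/\sqrt T\big).
\]
The population and empirical squared errors differ by $\bs a^\top\bs\Delta\bs a\le\|\bs a\|_2^2\|\bs\Delta\|_F$, with
\[
\bs\Delta=\E_\mu[\vPsi\vPsi^\top]-\frac1N\sum_{i=1}^N\vPsi(\vz_i)\vPsi(\vz_i)^\top .
\]
The map $\vPsi$ does not depend on the context, and $\|\vPsi\vPsi^\top\|_F=\|\vPsi\|_2^2\le2$. Independence gives $\E\|\bs\Delta\|_F^2\le4/N$, and changing one sample changes $\|\bs\Delta\|_F$ by at most $4/N$. By McDiarmid's inequality (F1), $\|\bs\Delta\|_F\le2/\sqrt N+x$ except with probability $e^{-Nx^2/8}$. Take $x=9\sqrt{\log N/N}$ and use $2\le3\sqrt{\log N}$.
\end{proof}

\subsection{Transformer Implementation of the Recursion}

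\begin{lemma}\label{lem:transformer}
Let $\vPhi_1,\dots,\vPhi_T$ have size $m$, and let $E\ge p+3m+4$. There is a Transformer with $T+1$ layers, two heads and embedding dimension $E$ whose output is linear in the labels and satisfies
\[
|\wh\vy_{N+1}(k)-\wh g_k(\vz_{N+1})|\le1/N,\qquad k=1,2,
\]
for all $g_1,g_2\in\calG$ and all $\vz_1,\dots,\vz_{N+1}\in\calZ$. Here $\wh g_k$ is the predictor given by \eqref{eq:recursion} for $g=g_k$.
\end{lemma}

The proof is in Appendix~\ref{app:transformer}.

\subsection{Composition of the Bounds}\label{app:composition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T$ as in the theorem, and let every $\vPhi_t$ be the map $\vPhi$ of Lemma~\ref{lem:features}. Since $p+3m+4\le100\,pT\log(24T)$, Lemma~\ref{lem:transformer} provides a Transformer, which we pad to $L$ layers and $M$ heads. It does not depend on $g_1$, $g_2$ or $\mu$.

Whenever $\|r_{t-1}\|_N\le9\sqrt T$, inequality \eqref{eq:fixed} gives $\ip{r_{t-1}}{g}\le\|\vc_t\|_2+18$. Thus the hypothesis of Lemma~\ref{lem:energy} holds for every context. Apply Lemmas~\ref{lem:energy} and~\ref{lem:query} to $g_1$ and $g_2$. With probability at least $1-2N^{-10}$,
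\begin{equation}\label{eq:composition}
\MSE\le\sum_{k=1}^2\Big(2\,\E_\mu(g_k-\wh g_k)^2+\frac2{N^2}\Big)
\lesssim\frac1T+\sqrt{\frac{\log N}{N}} .
\end{equation}
As $1/T\le2/L+\sqrt{\log N/N}$, this proves \eqref{eq:main}. Finally, $2\log L\ge1$, so \eqref{eq:depth} implies $1/L\le\kappa^{-1}\sqrt{\log N/N}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:features}}\label{app:features}

\paragraph{The distribution $\Lambda$.}
For $\lambda>0$ and $|x|\le1$, direct integration gives
\begin{equation}\label{eq:steps}
e^{\ii\lambda x}-1=\lambda\sum_{s=\pm1}\int_0^1\ii s\,e^{\ii s\lambda b}\,\mathbf 1\{sx>b\}\dd b .
\end{equation}
Recall that $C_0+2C_1=1$. We draw $(\vu,b)$ and define a coefficient $a_g$ as follows.
\begin{itemize}
\item With probability $C_0$, set $(\vu,b)=(\bs0,-1)$ and $a_g=g(\bs0)/C_0$.
\item With probability $2C_1$, draw independently $\vo$ with density $\|\vo\|_2F^\star(\vo)/C_1$, a uniform sign $s$, and a uniform $b\in[0,1]$. Set
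\[
\vu=s\vo/\|\vo\|_2,\qquad
a_g=\operatorname{Re}\big(\ii s\,e^{\ii s\|\vo\|_2b}F_g(\vo)\big)/F^\star(\vo).
\]
\end{itemize}
The law of $(\vu,b)$ does not depend on $g$, and $|a_g|\le1$. Substitute \eqref{eq:steps}, with $\lambda=\|\vo\|_2$ and $x=\vo^\top\vz/\|\vo\|_2$, into \eqref{eq:fourier} and take real parts. This yields
\[
g(\vz)=\E\big[a_g\mathbf 1\{\vu^\top\vz>b\}\big],
\]
and in particular $|g|\le1$.

Let $\Lambda$ be the law of the ramp $\phi$ with parameters $(\vu,b)$. In the first case the ramp equals the indicator. In the second, they differ at $\vz$ only if $0<\vu^\top\vz-b<1/\sqrt T$, which has probability at most $1/\sqrt T$. Hence $|g-\E[a_g\phi]|\le1/\sqrt T$ on $\calZ$. Taking the inner product with $r$ proves \eqref{eq:random}.

\paragraph{The fixed feature map.}
Draw $\phi_1,\dots,\phi_m$ independently from $\Lambda$, and let
\[
S=\sup\bigg(\E_{\phi\sim\Lambda}|\ip r\phi|-\frac1m\sum_{j=1}^m|\ip{r}{\phi_j}|\bigg).
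\]
The supremum is over all contexts and all $r$ with $\|r\|_N\le1$; by continuity, countably many choices of $(\vz_i,r(\vz_i))_{i\le N}$ suffice. Let $\xi_1,\dots,\xi_m$ be independent uniform signs and put $G=\frac1m\sum_j\xi_j\phi_j$. Symmetrization and contraction (F2) give
\[
\E S\le2\,\E\sup\ip rG\le2\,\E\sup_{\|\vz\|_2\le1}|G(\vz)| .
\]
The function $G$ is $\sqrt T$-Lipschitz, and by (F3) the unit ball has a $\frac1{4T}$-net with at most $(12T)^p$ points. Applying (F4) to the values of $\pm G$ on this net gives
\[
\E S\le2\bigg(\frac1{4\sqrt T}+\sqrt{\frac{2p\log(24T)}{m}}\bigg)\le\frac1{\sqrt T}.
\]
Fix a draw with $S\le1/\sqrt T$, and let $\vPhi$ be its feature map. By homogeneity and Cauchy--Schwarz, for every context and every $r$,
\[
\E_{\phi\sim\Lambda}|\ip r\phi|\le\frac1m\sum_{j=1}^m|\ip{r}{\phi_j}|+\frac{\|r\|_N}{\sqrt T}
\le\|\ip r\vPhi\|_2+\frac{\|r\|_N}{\sqrt T}.
\]
Together with \eqref{eq:random}, this proves \eqref{eq:fixed}.\qed

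\section{Proof of Lemma~\ref{lem:transformer}}\label{app:transformer}

Write a column as $\vh=(\vz,1,\vy,w,\bs0,\vp,\vv)$ with $\vp\in\R^m$ and $\vv\in\R^2$. This is possible because $E\ge p+m+6$. By \eqref{eq:embedding}, the blocks $\vp$ and $\vv$ start at zero. No other block will change. The constant coordinate lets the weight matrices form affine functions. Set $\vPhi_{T+1}=\vPhi_T$.

\begin{itemize}
\item\textbf{Feed-forward layers.}
Layer $\ell\in[T+1]$ overwrites $\vp$ with $\vPhi_\ell(\vz)$. It uses $m$ hidden units to subtract $(\vp)_+$, which equals $\vp$ since features are nonnegative, and $2m$ units to add the new features by \eqref{eq:ramp}. If $\ell\ge2$, four more units add $((-\vy)_+-(\vy)_+)/T=-\vy/T$ to $\vv$. At most $3m+4\le E$ units are used.

\item\textbf{Attention layers.}
The first layer has zero attention weights. For a parameter $\epsilon>0$, each later layer has two heads, indexed by $\pm$, with
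\[
\bs Q_\pm\vh=\Big(\pm\epsilon\vp,\ \frac{w-1}{\epsilon},\ \bs0\Big),\qquad
\bs K_\pm\vh=(\vp,\ 1,\ \bs0),\qquad
\bs V_\pm\vh=\Big(\bs0,\ \mp\frac2\epsilon\vv\Big).
\]
\end{itemize}

Let $\vv_j^{(t)}$ be the last block of column $j$ after layer $t+1$. Then $\vv_j^{(0)}=\bs0$ and, for $t\in[T]$,
\begin{equation}\label{eq:layer}
\vv_j^{(t)}=\vv_j^{(t-1)}-\frac1N\sum_{i=1}^{N+1}\beta_{tij}\vv_i^{(t-1)}-\frac{\vy_j}{T}.
\end{equation}
Here, with $x=\vPhi_t(\vz_i)^\top\vPhi_t(\vz_j)\in[0,1]$,
\[
\beta_{tij}=\frac2\epsilon\bigg[\sigma\Big(\frac{w_i-1}\epsilon+\epsilon x\Big)-\sigma\Big(\frac{w_i-1}\epsilon-\epsilon x\Big)\bigg]
=2\int_{-x}^{x}\sigma'\Big(\frac{w_i-1}\epsilon+\epsilon s\Big)\dd s .
\]
Since $0\le\sigma'\le\sigma'(0)=1/4$ and $\sigma'(-\infty)=0$, we have $\beta_{tij}\in[0,1]$, and $\beta_{tij}\to w_ix$ as $\epsilon\to0$, uniformly in $x\in[0,1]$.

First replace each $\beta_{tij}$ in \eqref{eq:layer} by its limit. We claim that
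\[
\vv_j^{(t)}(k)=\big(f_t(\vz_j)-t\,\vy_j(k)\big)/T,
\]
where $f_t$ is given by \eqref{eq:recursion} for $g=g_k$. This holds for $t=0$. If it holds for $t-1$, then $\vv_i^{(t-1)}(k)=-r_{t-1}(\vz_i)/T$ for $i\le N$. The attention term therefore adds $\vc_t^\top\vPhi_t(\vz_j)/T$, which proves the claim for $t$. Since $\vy_{N+1}=\bs0$, the limiting output is exactly $f_T(\vz_{N+1})/T=\wh g_k(\vz_{N+1})$.

By \eqref{eq:layer}, the output is a polynomial in the numbers $\beta_{tij}\in[0,1]$ and $\vy_j(k)\in[-1,1]$, and it is linear in the labels. This polynomial depends only on $N$ and $T$, and it is uniformly continuous on that compact set. A sufficiently small $\epsilon=\epsilon(N,T)$ thus puts the output within $1/N$ of its limit for all inputs.\qed

\section{Proof of Theorem~\ref{thm:narrow}}\label{app:narrow}

Normalize as in Appendix~\ref{app:main}. Take $T=L-1$ and $m=1$, and let $\vPhi_t=\phi_t$ be independent draws from $\Lambda$. Lemma~\ref{lem:transformer} then needs only $E\ge p+7$. We verify the hypothesis of Lemma~\ref{lem:energy} for a fixed $g$ and a fixed context.

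Put $\rho=9\sqrt T$, $X_t=\min\{1,|c_t|/\rho\}$ and $Y_t=\E[X_t\mid\phi_1,\dots,\phi_{t-1}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_t}$ is at most $e^{-Y_t/2}$. Hence $\exp\sum_{t\le s}(Y_t/2-X_t)$ is a supermartingale starting at $1$. By (F5), with probability at least $1-e^{-\sqrt T}$,
\[
\sum_{t\le s}Y_t\le2\sum_{t\le s}X_t+2\sqrt T\qquad\text{for all }s\in[T].
\]
If $\|r_{t-1}\|_N\le\rho$, then $|\ip{r_{t-1}}{\phi}|\le\rho$ for every ramp $\phi$, so $\rho Y_t=\E_{\phi\sim\Lambda}|\ip{r_{t-1}}{\phi}|$. On the event above, whenever $\max_{t<s}\|r_t\|_N\le\rho$, inequality \eqref{eq:random} therefore gives
\[
\sum_{t\le s}\ip{r_{t-1}}{g}\le\rho\sum_{t\le s}Y_t+9T\le2\sum_{t\le s}|c_t|+27T .
\]
This is \eqref{eq:condition}. Lemma~\ref{lem:query} applies conditionally on the features. A union bound over these two events and the two components gives \eqref{eq:composition}, and hence \eqref{eq:main}, with the stated probability.\qed

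\section{Proof of Corollary~\ref{cor:physical}}\label{app:physical}

The measure of $\calZ$ is $d^n$ or $(\pi B)^{p/2}/\Gamma(p/2+1)$. It is at most $\alpha$, because $\Gamma(x+1)\ge(x/e)^x$. Hence $\|\wh\psi-\psi\|^2\le\alpha\,\MSE$. Next, $\|\ol\psi-\wh\psi\|=|1-\|\wh\psi\||\le\|\wh\psi-\psi\|$, so $\|\ol\psi-\psi\|\le2\|\wh\psi-\psi\|$. Finally,
$\ol\psi\,\ol\psi^\dagger-\psi\psi^\dagger=(\ol\psi-\psi)\ol\psi^\dagger+\psi(\ol\psi-\psi)^\dagger$
has Frobenius norm at most $2\|\ol\psi-\psi\|$.\qed

\section{Auxiliary Materials}\label{app:aux}

Below, $\xi_1,\dots,\xi_m$ are independent uniform signs, independent of all other variables.
\begin{itemize}
\item[(F1)] \emph{McDiarmid's inequality} \cite{mcdiarmid}. Let $Z$ be a function of $N$ independent variables that changes by at most $c$ when one of them is changed. Then $\mathbb P(Z>\E Z+x)\le e^{-2x^2/(Nc^2)}$ for $x>0$.

\item[(F2)] \emph{Symmetrization and contraction} \cite[Lemmas 26.2 and 26.9]{ssbd}. For i.i.d.\ $X_1,\dots,X_m$ and a countable, uniformly bounded family of measurable real functions $h$,
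\[
\E\sup_h\Big(\E|h(X_1)|-\frac1m\sum_{j}|h(X_j)|\Big)\le2\,\E\sup_h\frac1m\sum_{j}\xi_jh(X_j).
\]

\item[(F3)] \emph{Nets} \cite[Corollary 4.2.13]{vershynin}. For $0<\eta\le1$, the unit ball of $\R^p$ has an $\eta$-net with at most $(3/\eta)^p$ points.

\item[(F4)] \emph{Massart's lemma} \cite[Lemma 26.8]{ssbd}. For a finite set $\mathcal A=-\mathcal A\subset[-1,1]^m$,
$\E\max_{\bs a\in\mathcal A}\frac1m\sum_j\xi_ja_j\le\sqrt{2\log|\mathcal A|/m}$.

\item[(F5)] \emph{Ville's inequality} \cite{ville}. A nonnegative supermartingale starting at $1$ ever reaches a level $\lambda>0$ with probability at most $1/\lambda$. This is used only for Theorem~\ref{thm:narrow}.
\end{itemize}

\end{document}
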